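# Minding the Gaps: A Short Proof that Dark Knowledge Helps OOD Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

*Out-of-distribution (OOD) detectors* can exploit the way a classifier orders the classes it does not predict. Denipitiyage et al. recently proved that *self-distillation* reinforces this signal in a Gaussian feature model. To first order, it multiplies the separation of non-target logit gaps by an explicit factor greater than one, and leaves that of target gaps unchanged. Their proof expands the means and variances of teacher and student one by one, and then compares quotients. We give a shorter, self-contained proof. It rests on one observation: a weak symmetric mixing of the logits acts on a gap as a rescaling, plus a small leak from the *other* logits. Separation ignores the rescaling, and only the leak from the target logit matters. Both conclusions then follow from a single formula, and the first-order term of the logit covariance is never needed.

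## 1. Introduction

A deployed classifier will meet inputs unlike its training data, and *OOD detection* asks that these be flagged [3]. *Ranking-based* detectors do so by inspecting the non-target classes: an in-distribution (ID) input tends to favour the relatives of its class, whereas an OOD input need not [2].

Recently, Denipitiyage et al. [1] connected such detectors to *knowledge distillation* [4]. Their main theoretical result (Proposition 4 of [1], made formal in its Lemma 8 and Proposition 11) concerns a linear student trained to imitate a linear teacher. It says that the student's logits are a fixed mixture of the teacher's. It also says that, to first order, this mixing improves gaps between non-target logits at no cost to gaps involving the target.

The proof in [1] leaves room for simplification in two respects. It tracks the first-order coefficients of several means and variances, many of which later cancel. It also obtains the "no cost" conclusion by finding that three separately computed quotients agree.

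In this paper, we remove the common factor *before* estimating anything. What remains is a count of orders of magnitude. Our contributions are as follows:

(i) we prove a distribution-free *mixing lemma*, which treats target and non-target gaps at once (§4.2);

(ii) we deduce the whole result of [1], with the same gain factor and orders of error, from this lemma and the normal equations (§3, Appendix A);

(iii) we make explicit how the error in the non-target ratio depends on near-ties between classes, and show that some such dependence is unavoidable (§3, Appendix B).

The complete proof is in Appendix A, and invokes no result from [1].

## 2. Background and related work

We first recall the setting of [1], which builds on Ming et al. [7].

### 2.1. The feature model

There are $L$ classes and a feature map $\boldsymbol\Phi\colon\mathcal X\to\mathbb R^D$. The two assumptions below restate Assumptions 1–5 of [1], omitting the trivial case in which all class means vanish.

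**Assumption 1** (Class means). The *background*, *local* and *global* directions $\boldsymbol\mu_{\rm b}^{(i)}$, $\boldsymbol\mu_{\rm s}^{(i)}$ and $\boldsymbol\mu_{\rm g}^{(i,j)}=\boldsymbol\mu_{\rm g}^{(j,i)}$ (for $i\ne j$) form an orthonormal family. For reals $t_i$ and $s_{ij}=s_{ji}$, the class means
$$
\boldsymbol\mu^{(i)}\doteq t_i\,\boldsymbol\mu_{\rm b}^{(i)}+s_{ii}\,\boldsymbol\mu_{\rm s}^{(i)}+\sum_{j\ne i}s_{ij}\,\boldsymbol\mu_{\rm g}^{(i,j)}
$$
all have the same non-zero norm.

**Assumption 2** (ID and OOD samples). Classes are equally likely. An ID sample $x$ of class $y$ and an OOD sample $\bar x$ of latent class $y$ have features
$$
\boldsymbol\Phi(x)\sim\mathcal N(\boldsymbol\mu^{(y)},\sigma^2\mathbf I),\qquad
\boldsymbol\Phi(\bar x)\sim\mathcal N(\beta s_{yy}\boldsymbol\mu_{\rm s}^{(y)},\sigma^2\mathbf I),
$$
where $\sigma>0$ and $\beta\in(0,1)$.

### 2.2. Self-distillation and separation

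Given $\lambda>0$, the *teacher* $\mathbf W^*$ and the *student* $\mathbf W^*_{\rm sd}$ respectively minimise
$$
\begin{aligned}
R_{\rm sq}(\mathbf W)&\doteq\mathbb E_{\rm id}\|\mathbf W^\top\boldsymbol\Phi(x)-\mathbf e_y\|_2^2+\lambda\|\mathbf W\|_F^2,\\
R_{\rm sd}(\mathbf W)&\doteq\mathbb E_{\rm id}\|(\mathbf W-\mathbf W^*)^\top\boldsymbol\Phi(x)\|_2^2+\lambda\|\mathbf W\|_F^2
\end{aligned}
$$
over $\mathbb R^{D\times L}$. Their logits are $\mathbf f\doteq(\mathbf W^*)^\top\boldsymbol\Phi$ and $\mathbf f^{\rm sd}\doteq(\mathbf W_{\rm sd}^*)^\top\boldsymbol\Phi$.

Fix a target class $y$. The *separation* of a score $g\colon\mathcal X\to\mathbb R$ is
$$
\delta_y(g)\doteq\frac{\mathbb E_{\rm id}[g\mid y]-\mathbb E_{\rm ood}[g\mid y]}{\operatorname{std}(g)},
$$
where $\operatorname{std}$ is the standard deviation over ID samples of class $y$. Multiplying $g$ by a positive constant does not change $\delta_y(g)$.

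**Notation.** Let $\mathbf M\doteq[\boldsymbol\mu^{(1)}\ \cdots\ \boldsymbol\mu^{(L)}]$, and
$$
\tau\doteq\sigma^2+\lambda,\quad
\omega\doteq\frac\lambda\tau,\quad
b\doteq\frac{\beta s_{yy}^2}{L\tau},\quad
\mathbf K\doteq\frac{\mathbf M^\top\mathbf M}{\tau},\quad
\mathbf F\doteq(L\mathbf I+\mathbf K)^{-1}\mathbf K.
$$
The matrix $\mathbf F$ is symmetric, and $\mathbf I-\mathbf F=L(L\mathbf I+\mathbf K)^{-1}$. By Assumption 1, the diagonal entries of $\mathbf K$ share a value $\kappa>0$, while $K_{ij}=s_{ij}^2/\tau$ for $i\neq j$. Put
$$
\phi\doteq\frac{\kappa}{L+\kappa},\qquad
\mathbf H\doteq\frac{\mathbf K-\kappa\mathbf I}{L+\kappa},\qquad
\varepsilon\doteq\|\mathbf H\|_F.
$$
As in [1], "first order" refers to small $\varepsilon$. Constants in $O(\cdot)$ depend only on $L,\kappa,\omega,\beta$, and are locally uniform in them. We write $[\![\cdot]\!]$ for an indicator.

## 3. Self-distillation strengthens non-target gaps

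We now state the result to be proved. Define
$$
\gamma_0\doteq1-\omega+\omega F_{yy},\qquad
\Lambda\doteq1+\frac{\omega}{\gamma_0}\left(F_{yy}-\frac{b}{1+b}\right).
$$

**Proposition 1** (Denipitiyage et al. [1]). *Under Assumptions 1 and 2, the following hold, with $\varepsilon$ sufficiently small in (b) and (c).*

*(a) Let $\boldsymbol\Gamma\doteq(1-\omega)\mathbf I+\omega\mathbf F$. Then $\mathbf W^*_{\rm sd}=\mathbf W^*\boldsymbol\Gamma$, and $\mathbf f^{\rm sd}(x)=\boldsymbol\Gamma\mathbf f(x)$ for every $x$.*

*(b) For every $j\ne y$,*
$$
\frac{\delta_y(f^{\rm sd}_y-f^{\rm sd}_j)}{\delta_y(f_y-f_j)}=1+O(\varepsilon^2).
$$

*(c) We have $\Lambda>1$, and for all distinct $i,j\ne y$,*
$$
\delta_y(f^{\rm sd}_i-f^{\rm sd}_j)=\Lambda\cdot\delta_y(f_i-f_j)+O(\varepsilon^2).\tag{1}
$$
*If $s_{iy}^2\ne s_{jy}^2$, let $\theta\doteq|H_{iy}-H_{jy}|/\varepsilon>0$. Then, for $\varepsilon/\theta$ sufficiently small,*
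$$
\frac{\delta_y(f^{\rm sd}_i-f^{\rm sd}_j)}{\delta_y(f_i-f_j)}=\Lambda\cdot\big(1+O(\varepsilon/\theta)\big).\tag{2}
$$

Part (a) is exact. Parts (b) and (c) say that the student keeps the target signal and amplifies the ranking signal. Proposition 11 of [1] writes $\phi$ in place of $F_{yy}$. By Lemma 2 below, this changes $\Lambda$ by only $O(\varepsilon^2)$.

**On the remainder in (2).** The number $\theta$ is unchanged when all cross-class similarities are scaled together. So for any fixed pattern of similarities, (2) is the ratio $\Lambda\cdot(1+O(\|\mathbf H\|_F))$ stated in [1]. The dependence on $\theta$ is implicit there, in the step that divides by $K_{iy}-K_{jy}$. It cannot be dropped: Appendix B gives instances with $s_{iy}^2\ne s_{jy}^2$ and arbitrarily small $\varepsilon$ in which the denominator of (2) vanishes. The additive form (1) holds uniformly, even with ties.

## 4. Gap separation via logit mixing

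We now reduce parts (b) and (c) to two coarse properties of the teacher, and one general fact about mixtures of logits.

### 4.1. On the teacher's logits

Define the teacher's *mean shift* and covariance by
$$
\mathbf m\doteq\mathbb E_{\rm id}[\mathbf f\mid y]-\mathbb E_{\rm ood}[\mathbf f\mid y],\qquad
\mathbf C\doteq\operatorname{Cov}_{\rm id}[\mathbf f\mid y],
$$
so that $\delta_y(\mathbf c^\top\mathbf f)=\mathbf c^\top\mathbf m/\sqrt{\mathbf c^\top\mathbf C\mathbf c}$.

**Lemma 2.** *Under Assumptions 1 and 2,*
$$
\mathbf m=(1+b)\mathbf F\mathbf e_y-b\,\mathbf e_y,\qquad
\mathbf F=\phi\mathbf I+(1-\phi)\mathbf H+O(\varepsilon^2).\tag{3}
$$
*Further, with $v\doteq(1-\omega)\phi(1-\phi)/L>0$ and $\alpha\doteq\phi-b(1-\phi)\in[(1-\beta)\phi,\phi]$,*
$$
\mathbf C=v\mathbf I+O(\varepsilon),\qquad \mathbf m=\alpha\,\mathbf e_y+O(\varepsilon).\tag{4}
$$

In words, (4) says that the logits are nearly uncorrelated, and that only the target logit shifts appreciably between ID and OOD samples.

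### 4.2. On the effect of weak mixing

The next lemma involves neither Gaussian features nor ridge regression.

**Lemma 3** (Mixing). *Let $\mathbf f$ be any logits satisfying (4), with $v$ bounded and bounded away from zero, and $\alpha=O(1)$. Let $\mathbf E=O(\varepsilon)$ be a symmetric matrix whose diagonal entries are $O(\varepsilon^2)$, and set $\tilde{\mathbf f}\doteq(\mathbf I+\mathbf E)\mathbf f$. Then for all $i\ne j$,*
$$
\boxed{\;\delta_y(\tilde f_i-\tilde f_j)=\delta_y(f_i-f_j)+[\![y\notin\{i,j\}]\!]\cdot\frac{(E_{iy}-E_{jy})\,m_y}{\operatorname{std}(f_i-f_j)}+O(\varepsilon^2).\;}
$$

Intuitively, $f_i$ and $f_j$ leak into each other with the same weight, which merely rescales their difference. Leaks from other logits are small and nearly uncorrelated with the gap, so they affect its variance only at second order. They also affect its mean shift only at second order, unless they come from $f_y$. For a target gap, $f_y$ is not one of the other logits, so nothing changes.

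Parts (b) and (c) of Proposition 1 are the two values of the indicator, for $\mathbf I+\mathbf E=\boldsymbol\Gamma/\gamma_0$.

**Relation to existing work.** The only earlier proof of Proposition 1 that we know of is in [1]. Its Propositions 9 and 11 expand $\mathbf F$, $\boldsymbol\Gamma$ and $(\mathbf W^*)^\top\mathbf W^*$, then four mean vectors and two variances. For the target gap, they go on to expand the student-to-teacher quotients of the ID mean, the OOD mean and the standard deviation. Each turns out to be $\gamma_0-\omega F_{yj}$ to first order. Lemma 3 explains the agreement, since this is the rescaling factor. With that factor removed, only the expansion of $\mathbf F$ is needed. We also bypass the Woodbury and Gershgorin steps of [1], although those serve its separate results on anisotropic noise as well, which we do not revisit.

Several ingredients are not ours. The closed forms for the teacher's means and covariance are in [1], and we rederive them for completeness. That paper also notes informally that the student's non-target logits borrow from the target logit. Splitting a perturbed vector into a multiple of the original and a nearly orthogonal residual is standard in eigenvalue perturbation theory [10].

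The view of self-distillation as a linear transform of the teacher appears in Mobahi et al. [8]. It has since been developed as preconditioning [9], label averaging [5] and spectral shrinkage [6]. These works study regularisation and prediction error, rather than ID–OOD separation.

## 5. Conclusion and future work

To first order, self-distillation rescales each logit gap, and adds to each non-target gap a little of the target logit. This accounts for both conclusions of [1] on separation. Since Lemma 3 does not depend on the loss, it would be of interest to know when a student trained with a ranking loss is also a weak symmetric mixture of its teacher.

## References

[1] D. Denipitiyage, A. K. Menon, N. Ranaweera, S. Zhong, S. Seneviratne and S. Chawla. Mining the shadows: Distilling dark ranking knowledge for OOD detection. arXiv:2611.40337, 2026.

[2] D. Denipitiyage, N. Karunanayake, S. Seneviratne and S. Chawla. RankOOD – Class ranking-based out-of-distribution detection. In *CVPR*, 2026.

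[3] D. Hendrycks and K. Gimpel. A baseline for detecting misclassified and out-of-distribution examples in neural networks. In *ICLR*, 2017.

[4] G. Hinton, O. Vinyals and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.

[5] H. Jeong and H. W. Chung. Rethinking self-distillation: Label averaging and enhanced soft label refinement with partial labels. arXiv:2402.10482, 2024.

[6] R. Lecoiu, D. Mukherjee and P. Sur. Self-distillation is optimal among spectral shrinkage estimators in spiked covariance models. arXiv:2605.17778, 2026.

[7] Y. Ming, H. Yin and Y. Li. On the impact of spurious correlation for out-of-distribution detection. In *AAAI*, 2022.

[8] H. Mobahi, M. Farajtabar and P. L. Bartlett. Self-distillation amplifies regularization in Hilbert space. In *NeurIPS*, 2020.

[9] D. Pareek, S. S. Du and S. Oh. Understanding the gains from repeated self-distillation. arXiv:2407.04600, 2024.

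[10] B. N. Parlett. *The Symmetric Eigenvalue Problem*. SIAM, 1998.

## A. Proofs of main results

**Proof of Proposition 1(a).** Let $\mathbf S\doteq\mathbb E_{\rm id}[\boldsymbol\Phi\boldsymbol\Phi^\top]+\lambda\mathbf I=\tau\mathbf I+\mathbf M\mathbf M^\top/L$, which is positive definite. The normal equations for the two risks are
$$
\mathbf S\mathbf W^*=\mathbf M/L,\qquad \mathbf S\mathbf W^*_{\rm sd}=(\mathbf S-\lambda\mathbf I)\mathbf W^*.
$$
Since $\mathbf S\mathbf M=(\tau/L)\,\mathbf M(L\mathbf I+\mathbf K)$, the first gives
$$
\mathbf W^*=\frac{\mathbf M(L\mathbf I+\mathbf K)^{-1}}{\tau}=\frac{\mathbf M(\mathbf I-\mathbf F)}{L\tau},\qquad \mathbf M^\top\mathbf W^*=\mathbf F.\tag{5}
$$
Since $\mathbf S-\lambda\mathbf I=(1-\omega)\mathbf S+\omega\mathbf M\mathbf M^\top/L$, the second gives
$$
\mathbf W^*_{\rm sd}=(1-\omega)\mathbf W^*+\omega\,(\mathbf S^{-1}\mathbf M/L)(\mathbf M^\top\mathbf W^*)=\mathbf W^*\boldsymbol\Gamma.
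$$
As $\boldsymbol\Gamma$ is symmetric, $\mathbf f^{\rm sd}=\boldsymbol\Gamma\mathbf f$. ∎

**Proof of Lemma 2.** Orthonormality gives $\mathbf M^\top\boldsymbol\mu_{\rm s}^{(y)}=s_{yy}\mathbf e_y$. Hence, by (5),
$$
\mathbb E_{\rm id}[\mathbf f\mid y]=\mathbf F\mathbf e_y,\qquad
\mathbb E_{\rm ood}[\mathbf f\mid y]=b(\mathbf I-\mathbf F)\mathbf e_y,\qquad
\mathbf C=\sigma^2(\mathbf W^*)^\top\mathbf W^*=\frac{1-\omega}{L}(\mathbf I-\mathbf F)\mathbf F.
$$
Also, $\mathbf I-\mathbf F=(1-\phi)(\mathbf I+\mathbf H)^{-1}=(1-\phi)(\mathbf I-\mathbf H)+O(\varepsilon^2)$. This proves (3).

From $s_{yy}^2\le\|\boldsymbol\mu^{(y)}\|_2^2=\tau\kappa$ we get $0\le b\le\beta\kappa/L$. Thus $b=O(1)$ and $0\le b(1-\phi)\le\beta\phi$, which gives the range of $\alpha$. Substituting $\mathbf F=\phi\mathbf I+O(\varepsilon)$ into $\mathbf C$ and $\mathbf m$ proves (4). ∎

**Proof of Lemma 3.** Let $\mathbf c\doteq\mathbf e_i-\mathbf e_j$. For small $\varepsilon$ we have $1-E_{ij}>0$, so we may define $\mathbf r$ by
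$$
(\mathbf I+\mathbf E)\,\mathbf c=(1-E_{ij})(\mathbf c+\mathbf r).
$$
By symmetry of $\mathbf E$ and scale invariance, $\delta_y(\tilde f_i-\tilde f_j)=\delta_y\big((\mathbf c+\mathbf r)^\top\mathbf f\big)$.

The vector $(1-E_{ij})\mathbf r=\mathbf E\mathbf c+E_{ij}\mathbf c$ has entry $E_{ii}$ at $i$, entry $-E_{jj}$ at $j$, and entry $E_{ik}-E_{jk}$ at any other $k$. So for every $k$,
$$
r_k=[\![k\notin\{i,j\}]\!]\cdot(E_{ik}-E_{jk})+O(\varepsilon^2).\tag{6}
$$
In particular, $\mathbf r=O(\varepsilon)$ and $\mathbf c^\top\mathbf r=O(\varepsilon^2)$. By (4),
$$
\begin{aligned}
(\mathbf c+\mathbf r)^\top\mathbf m&=\mathbf c^\top\mathbf m+r_ym_y+O(\varepsilon^2),\\
(\mathbf c+\mathbf r)^\top\mathbf C(\mathbf c+\mathbf r)&=\mathbf c^\top\mathbf C\mathbf c+2v\,\mathbf c^\top\mathbf r+O(\varepsilon^2)=\mathbf c^\top\mathbf C\mathbf c+O(\varepsilon^2).
\end{aligned}
$$
Here $\mathbf c^\top\mathbf C\mathbf c=\operatorname{std}(f_i-f_j)^2=2v+O(\varepsilon)$ is bounded away from zero. Divide the first line by the square root of the second, and take $r_y$ from (6). ∎

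**Proof of Proposition 1(b) and (c).** Write $\boldsymbol\Gamma=\gamma_0(\mathbf I+\mathbf E)$, where
$$
\mathbf E\doteq\frac{\omega}{\gamma_0}(\mathbf F-F_{yy}\mathbf I),\qquad\gamma_0\ge1-\omega>0.
$$
Since $\mathbf H$ has zero diagonal, (3) shows that $\mathbf E$ satisfies the hypotheses of Lemma 3. By part (a), $\mathbf f^{\rm sd}=\gamma_0\tilde{\mathbf f}$, so $\mathbf f^{\rm sd}$ and $\tilde{\mathbf f}$ have the same separations.

*Target gap.* The indicator in Lemma 3 vanishes, so the student's and teacher's separations differ by $O(\varepsilon^2)$. By (4), $\delta_y(f_y-f_j)=\alpha/\sqrt{2v}+O(\varepsilon)$ is bounded away from zero. This proves (b).

*Non-target gap.* By (3), $\Lambda-1=\dfrac{\omega\,m_y}{\gamma_0(1+b)}$. This is positive for small $\varepsilon$, because $m_y=\alpha+O(\varepsilon)$. Again by (3), $m_i-m_j=(1+b)(F_{iy}-F_{jy})$, and so
$$
(E_{iy}-E_{jy})\,m_y=(\Lambda-1)(m_i-m_j).
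$$
The middle term in Lemma 3 is therefore $(\Lambda-1)\,\delta_y(f_i-f_j)$, which proves (1).

Finally, (3) gives $|m_i-m_j|=(1+b)(1-\phi)\,\theta\varepsilon+O(\varepsilon^2)$. When $\varepsilon/\theta$ is small, $|\delta_y(f_i-f_j)|$ is thus at least a positive constant times $\theta\varepsilon$. Dividing (1) by $\delta_y(f_i-f_j)$ proves (2). ∎

## B. Additional theoretical results

The following two observations concern the scope of Proposition 1, and are not used in its proof. First, distinct similarities alone do not control the ratio (2).

**Proposition 4.** *Let $L=4$ and $y=1$, and fix $\kappa,\sigma,\lambda,\beta$. There are instances of the model with $s_{21}>s_{31}=0$ and arbitrarily small $\varepsilon$ for which*
$$
\delta_1(f_2-f_3)=0<\delta_1(f_2^{\rm sd}-f_3^{\rm sd}).
$$

**Proof.** For small $h>0$, let $\mathbf H$ be symmetric with $H_{14}=H_{24}=h$ and $H_{12}=h^2$, and with zeros for all other pairs. To realise it, take $s_{kl}=\sqrt{\tau(L+\kappa)H_{kl}}$ for $k\neq l$ and $s_{kk}^2=\tau\kappa/2$. Then choose $t_k$ so that $\|\boldsymbol\mu^{(k)}\|_2^2=\tau\kappa$. We have $\varepsilon=O(h)$, and both gaps have positive variance for small $h$.

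Since $(\mathbf I+\mathbf H)(\mathbf e_1-h\mathbf e_4)=(1-h^2)\mathbf e_1$,
$$
\mathbf F\mathbf e_1=\mathbf e_1-\frac{1-\phi}{1-h^2}(\mathbf e_1-h\mathbf e_4).
$$
Thus $F_{21}=F_{31}=0<F_{41}$. By (3), $m_2=m_3=0$, so the teacher's separation is zero.

Classes 1 and 2 play symmetric roles, so $F_{24}=F_{41}$. Class 3 is decoupled, so $F_{34}=0$. The student's gap therefore has mean shift
$$
(\boldsymbol\Gamma\mathbf m)_2-(\boldsymbol\Gamma\mathbf m)_3=\omega F_{24}\,m_4=\omega(1+b)F_{41}^2>0.\qquad∎
$$

Second, the inequality $\Lambda>1$ does not need $\varepsilon$ to be small.

**Lemma 5.** *Under Assumptions 1 and 2, $m_y\ge(1-\beta)F_{yy}>0$. Hence $\Lambda>1$.*

**Proof.** Projecting onto $\boldsymbol\mu_{\rm s}^{(y)}$ gives $\|\mathbf M\mathbf u\|_2^2\ge s_{yy}^2u_y^2$ for all $\mathbf u$; that is, $\mathbf K\succeq(Lb/\beta)\,\mathbf e_y\mathbf e_y^\top$. Inversion reverses the order on positive definite matrices, so
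$$
1-F_{yy}=L\big[(L\mathbf I+\mathbf K)^{-1}\big]_{yy}\le(1+b/\beta)^{-1}.
$$
This rearranges to $b(1-F_{yy})\le\beta F_{yy}$, and so $m_y=F_{yy}-b(1-F_{yy})\ge(1-\beta)F_{yy}$. Finally, $\mathbf F$ is positive semidefinite with the same kernel as $\mathbf K$, and $\mathbf K\mathbf e_y\ne\mathbf 0$. Hence $F_{yy}>0$. ∎
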